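# Conditional SMC genealogies in ergodic hidden Markov models: a necessary and sufficient condition for the Kingman limit on time scale $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bootstrap particle filter with multinomial resampling and $N$ particles, run on $T\sim\lambda N$ observations generated by the model. The model is a stationary hidden Markov model whose signal converges in total variation and whose observation density is positive. Let $\kappa-1$ be the mean $\chi^2$-divergence of the smoothing distribution from the predictive distribution.

If $\kappa<\infty$, the genealogies of sequential Monte Carlo (SMC), and of conditional SMC at stationarity, converge to Kingman's coalescent with effective population size $N/\kappa$. The normalised likelihood estimate then has an independent lognormal limit. If $\kappa=\infty$, the conditional genealogy collapses in $o(N)$ generations and the normalised likelihood estimate tends to zero.

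Stable linear Gaussian models and the stochastic volatility model have $\kappa<\infty$. An autoregression with Laplace or Student innovations, observed in Gaussian noise, has $\kappa=\infty$.

## 1 Notation

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a stationary hidden Markov model on Polish spaces. The signal $X$ has transition kernel $K$ and invariant law $\mu$. Given $X$, the $Y_t$ are independent with densities $g(X_t,\cdot)$ with respect to a $\sigma$-finite measure $\nu$. We write $p(\cdot\mid\cdot)$ for conditional densities of observations, and $\|\cdot\|$ for total variation distance with values in $[0,1]$.

**(Standing Assumption)** We have $0<g<\infty$, and $\|K^n(x,\cdot)-\mu\|\to0$ for $\mu$-almost every $x$.

**SMC.** Generation $0$ consists of $N$ independent draws $\xi_0^j$ from $\mu$. The normalised weights are $w_t^j\propto g(\xi_t^j,Y_t)$. Each particle of generation $t+1$ independently chooses a parent according to $w_t$ and moves from it by $K$. The likelihood estimate divided by its true value is
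$$L_t:=\frac1{p(Y_{0:t})}\prod_{s=0}^t\frac1N\sum_{j=1}^N g(\xi_s^j,Y_s),\qquad L_{-1}:=1 .$$
The joint law of the model and this algorithm is $\mathbb P$.

**Conditional SMC.** Given an immortal trajectory $x_{0:T}$, draw independent uniform indices $I_t$. Particle $I_t$ of generation $t$ is placed at $x_t$ and has parent $I_{t-1}$. The other particles, which we call *free*, are generated as in SMC. The particle Gibbs kernel $Q_N$ returns the trajectory of one particle drawn according to $w_T$. It preserves the smoothing distribution $\pi$, which is the law of $X_{0:T}$ given $Y_{0:T}$ (Andrieu et al., 2010).

We write $\mathbb P^*$ for the joint law when the immortal trajectory is $X_{0:T}$ itself. Given the data, this trajectory has law $\pi$, so $\mathbb P^*$ describes particle Gibbs at stationarity.

**Genealogies.** Draw $n$ particles independently according to $w_T$. Under $\mathbb P^*$, add the immortal particle to the sample. For $0<u\le1$, let $\Pi^N(u)$ be the partition of the sample by common ancestor in generation $T-\lfloor uT\rfloor$. Let $\Pi$ be Kingman's coalescent on the same set.

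**The coalescence rate.** Define
$$\Theta_n:=\frac{p(Y_{0:n}\mid X_0)}{p(Y_{0:n}\mid Y_{<0})},\qquad \kappa:=\sup_n\mathbb E[\Theta_n]\in[1,\infty].\tag{1}$$
By Bayes' formula, $\Theta_n$ is the density of the law of $X_0$ given $Y_{\le n}$ with respect to its law given $Y_{<0}$, evaluated at $X_0$. So $\mathbb E[\Theta_n]-1$ is the mean $\chi^2$-divergence between these two laws.

Throughout, $N\to\infty$ and $T/N\to\lambda\in(0,\infty)$. Convergence in law *given* a random variable means that the conditional laws converge weakly, in probability.

## 2 Summary of earlier work and results

### 2.1 Earlier work

Koskela et al. (2018) proposed a Kingman limit for SMC genealogies on a random time scale. Brown (2020) and Brown et al. (2021) extended it to conditional SMC and to other resampling schemes. Koskela et al. (2024) corrected an error in the underlying argument, found by Rubenthaler. These works verify their hypotheses under uniform two-sided bounds on the potentials and transitions. Such bounds exclude even linear Gaussian models.

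The rule that $N$ should grow linearly with $T$ rests on similar assumptions. Bérard et al. (2014) proved the lognormal limit of $L_T$ under strong mixing. Andrieu et al. (2018) showed that $N\propto T$ suffices for particle Gibbs under a uniform bound implied by strong mixing.

For non-compact models, Lindsten et al. (2015) showed that $N\propto T^{1/\gamma}$ with $\gamma<1$ suffices, under moment conditions and with data generated by the model. Whiteley (2013) bounded the variance of $L_T$ under drift conditions and restrictions on the observations. Douc et al. (2014) proved tightness of the asymptotic variance of the filter.

### 2.2 Main results

The following theorems need no rate of mixing, no drift condition and no uniform bound on $g$.

**Theorem 1.** *Under the Standing Assumption, suppose that $\kappa<\infty$ and put $v=(\kappa-1)\lambda$. In the sense of finite-dimensional distributions,*
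$$\big((\Pi^N(u))_{0<u\le1},\ \log L_T\big)\longrightarrow\big((\Pi(\kappa\lambda u))_{0<u\le1},\ G\big),$$
*with $G$ independent of $\Pi$, in both of the following settings:*

*(a) under $\mathbb P^*$ given $(X,Y)$, with $G\sim\mathcal N(v/2,v)$;*

*(b) under $\mathbb P$ given $Y$, with $G\sim\mathcal N(-v/2,v)$.*

**Theorem 2.** *Under the Standing Assumption, suppose that $\kappa=\infty$. Then for every $u\in(0,1]$, the partition $\Pi^N(u)$ has a single block with $\mathbb P^*$-probability tending to one. Moreover $L_T\to0$ in $\mathbb P$-probability.*

**Theorem 3.** *Under the Standing Assumption, suppose that $\mu$ has no atoms. For every $k\ge1$, with the convention $e^{-\infty}=0$,*
$$\mathbb E\,\big\|Q_N^k(X_{0:T},\cdot)-\pi\big\|\longrightarrow(1-e^{-\kappa\lambda})^k .$$

Thus $N\propto T$ is enough for particle Gibbs to mix from a typical starting trajectory if and only if $\kappa<\infty$. Unlike the particle Gibbs bounds cited above, Theorem 3 says nothing about the worst starting trajectory. We also make no claim about misspecified models, other resampling schemes, or the unconditional genealogy when $\kappa=\infty$.

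The proofs follow the immortal particle, as in the spine method of Lyons et al. (1995). Its trajectory is the hidden signal, so the ergodic theorem applies along it. The main difficulty is to show that the particles are not very badly placed in even one of the $T$ generations. Lemma 4 does this with a stopping argument in the filtration of the observations.

## 3 The hidden trajectory

For $0\le t\le b$, define
$$h_t^b(x):=\frac{p(Y_{t:b}\mid X_t=x)}{p(Y_{t:b}\mid Y_{0:t-1})},\qquad D_n:=\frac{p(Y_{0:n}\mid Y_{<0})}{p(Y_{0:n})},\qquad D_{-1}:=1 .$$
A superscript $(t)$ denotes a shift of the stationary process by $t$. The chain rule gives
$$h_t^b(X_t)=\Theta^{(t)}_{b-t}\,\frac{D_b}{D_{t-1}}.\tag{2}$$
The Standing Assumption makes $(X,Y)$ ergodic. The next lemma uses it in a way familiar from filter stability theory (van Handel, 2009).

**Lemma 1.** *Almost surely, $\Theta_n$ and $D_n$ converge to finite positive limits $\Theta$ and $D$. We have $\kappa=\mathbb E[\Theta]$, and if $\kappa<\infty$ then $\Theta_n\to\Theta$ in $L^1$.*

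*Proof.* Let $P^x$ and $P^\mu$ be the laws of $Y_{0:\infty}$ when $X_0=x$ and when $X_0\sim\mu$. Suppose that $\|K^n(x,\cdot)-\mu\|\to0$, and let $B$ be a $P^\mu$-null set.

Since $g>0$, the law of $(X_n,Y_{0:n-1})$ under any initial law $\alpha$ is equivalent to $\alpha K^n\otimes\nu^{\otimes n}$. Write $B_y$ for the section of $B$ at $y=y_{0:n-1}$. Taking $\alpha=\mu$, we find a $\mu$-null set $S_n$ such that each $x'\notin S_n$ has $P^{x'}(B_y)=0$ for $\nu^{\otimes n}$-almost every $y$. Taking $\alpha=\delta_x$ then gives $P^x(B)\le K^n(x,S_n)\to0$.

Hence $P^x\ll P^\mu$ for $\mu$-almost every $x$. The law of $Y_{0:\infty}$ given $Y_{<0}$ is almost surely a mixture of such $P^x$, so it too is dominated by $P^\mu$. The corresponding density martingales are $\Theta_nD_n$ and $D_n$. Each converges to a Radon–Nikodym derivative, which is finite and positive almost surely under the dominated law. This proves the first claim.

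The sequence $1/\Theta_n$ is a positive martingale for $\sigma(X_0,Y_{\le n})$. The conditional Fatou and Jensen inequalities give $\Theta_n\le\mathbb E[\Theta\mid X_0,Y_{\le n}]$. Together with Fatou's lemma this gives $\kappa=\mathbb E[\Theta]$. It also gives uniform integrability when $\kappa<\infty$. $\square$

## 4 Conditional SMC genealogies

### 4.1 The conditional update as a change of measure

Write $h_t=h_t^T$. Let $\mathbb E_t$ denote expectation over the parent and the position $\xi$ of one free particle of generation $t$, with the data and earlier generations held fixed. Put
$$m_t:=\mathbb E_t[h_t(\xi)],\qquad H:=\frac{h_t(\xi)}{m_t},\qquad \theta_t:=\frac{h_t(X_t)}{m_t},\qquad Z_t:=\frac{L_{t-1}}N\sum_jh_t(\xi_t^j),$$
with $Z_{-1}=1$. Let $H_t^j$ be the value of $H$ for particle $j$, so that $\theta_t$ is its value for the immortal particle. From $h_t=g(\cdot,Y_t)Kh_{t+1}/p(Y_t\mid Y_{0:t-1})$, with $h_{T+1}=1$, we get
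$$m_0=1,\qquad Z_{t-1}=L_{t-1}m_t,\qquad \frac{Z_t}{Z_{t-1}}=\frac1N\sum_jH_t^j,\qquad Z_T=L_T.\tag{3}$$

We use three filtrations.

- $\mathcal G_t$ is generated by $Y_{0:t}$ and the positions and parents in generations $0,\dots,t$.
- $\mathcal F_t$ adds all the data $Y_{0:T}$.
- $\mathcal F_t^*$ further adds $(X,Y)$ and the immortal indices $I_{0:t}$.

**Lemma 2.**

*(a) The density of $\mathbb P^*$ with respect to $\mathbb P$ is $L_t$ on $\mathcal G_t$ and $Z_t$ on $\mathcal F_t$. Also $\mathbb P^*(I_t=j\mid\mathcal F_t)\propto H_t^j$.*

*(b) Under $\mathbb P^*$, given $\mathcal F_{t-1}$, the parent and position of the immortal particle have the size-biased law $\mathbb E_t[H\,\cdot\,]$. The free particles are independent of it and of each other, with law $\mathbb E_t$.*

*(c) Under $\mathbb P^*$, $1/Z_t$ is an $\mathcal F_t$-martingale, and $\mathbb E^*[1/m_t\mid\mathcal G_{t-1}]=1$.*

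*Proof.* Part (a) is the extended target of Andrieu et al. (2010). Consider a line of descent with indices $i_{0:t}$ and positions $x_{0:t}$. Its factors in the law of SMC, multiplied by $w_t^{i_t}$, are
$$\mu(dx_0)\prod_{s<t}w_s^{i_s}K(x_s,dx_{s+1})\cdot w_t^{i_t}=\frac{\mathbb P(X_{0:t}\in dx_{0:t}\mid Y_{0:t})}{N^{t+1}L_t}.\tag{4}$$
All other factors agree with those of conditional SMC. So on $\mathcal G_t$ the measure $\mathbb P^*(\,\cdot\,,I_t=j)$ has density $L_tw_t^j$.

The remaining data have conditional density $p(Y_{t+1:T}\mid X_t=\xi_t^j)$ under this measure, and $p(Y_{t+1:T}\mid Y_{0:t})$ under $\mathbb P$. The density on $\mathcal F_t$ is therefore
$$L_tw_t^jKh_{t+1}(\xi_t^j)=Z_{t-1}H_t^j/N .$$
This proves (a) and (b). Part (c) follows from (a), since the densities are positive and $1/m_t=L_{t-1}/Z_{t-1}$. $\square$

### 4.2 The weight of the immortal particle

The number $m_t$ compares the likelihood of the remaining data under the particle approximation with their true predictive likelihood. We first control it at a single time. The argument is a particle version of the merging of predictions of Blackwell and Dubins (1962).

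**Lemma 3.** *Whatever the value of $\kappa$, $m_t\to1$ in $\mathbb P^*$-probability, uniformly in $0\le t\le T$. Consequently, for every $\ell<\infty$,*
$$\frac1N\sum_{t=0}^T\big|\theta_t\wedge\ell-\Theta^{(t)}\wedge\ell\big|\to0\quad\text{in }L^1(\mathbb P^*).\tag{5}$$

*Proof.* Lemma 2 applies with any horizon $b\le T$ in place of $T$, and we indicate the horizon by a superscript. By (2) and Lemma 1, the variables $h_t^b(X_t)$ form a tight family. By Lemma 2(c), $\mathbb P^*(m_t^b<\eta)\le\eta$. So the $\theta_t^b$ are tight, uniformly in $t$, $b$ and $N$.

Truncating at $\ell$ and using Lemma 2(b),
$$\mathbb E^*\Big|\frac1N\sum_{j\text{ free}}(H_t^{j,b}-1)\Big|\le\sqrt{\ell/N}+2\,\mathbb P^*(\theta_t^b>\ell).$$
Hence $V_t^b:=Z_t^b/Z_{t-1}^b\to1$ in probability, uniformly in $t\le b$.

Fix $k\ge1$. For $t\ge1$ put $s=\max(t-k,0)$. Since $L_{t-1}=Z_{t-1}^{t-1}$, equation (3) gives
$$m_t=\frac{m_s^T}{m_s^{t-1}}\prod_{i=s}^{t-1}\frac{V_i^T}{V_i^{t-1}}.$$
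For fixed $k$, the product tends to one in probability. The first factor equals one if $s=0$. Otherwise Lemma 2(b) shows that its reciprocal is $\mathbb E^*[\varrho\mid\mathcal F_{s-1}]$, where
$$\varrho:=\frac{h_s^{t-1}(X_s)}{h_s^T(X_s)}=\frac{p(Y_{t:T}\mid Y_{0:t-1})}{p(Y_{t:T}\mid X_s,Y_{s:t-1})}=\frac{\Theta^{(s)}_{k-1}}{\Theta^{(s)}_{T-s}}\,\frac{D_{t-1}}{D_T}.$$
The middle expression shows that $\varrho$ has mean one. The last shows that $\varrho\to1$ in probability as $k\to\infty$, uniformly in $t$ and $T$. So the convergence also holds in $L^1$, and passes to conditional expectations. Letting $N\to\infty$ and then $k\to\infty$ proves the first claim.

By (2), it follows that $\theta_t/\Theta^{(t)}\to1$ in probability whenever $t$ and $T-t$ tend to infinity. Bounded convergence gives (5). $\square$

To remove the truncation we need a lower bound on $m_t$ in all generations at once.

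**Lemma 4.** *If $\kappa<\infty$, then in $\mathbb P^*$-probability*
$$\max_{t\le T}\Big|\frac1N\sum_{s=0}^t(\theta_s-\kappa)\Big|\to0.\tag{6}$$

*Proof.* By (2), with $C=\sup_nD_n/\inf_nD_n<\infty$,
$$|h_t(X_t)-\Theta^{(t)}|\le C\,|\Theta^{(t)}_{T-t}-\Theta^{(t)}|+\Theta^{(t)}\,|D_T/D_{t-1}-1| .$$
By Lemma 1 and the ergodic theorem, the average of the right-hand side over $t\le T$ tends to zero in probability.

For fixed $\eta>0$, Lemma 3 and the integrability of $\Theta$ give
$$\mathbb E^*\big[\Theta^{(t)}|1/m_t-1|\,;\,m_t\ge\eta\big]\to0$$
uniformly in $t$. Therefore, in probability,
$$\frac1N\sum_{t=0}^T|\theta_t-\Theta^{(t)}|\,\mathbb I_{\{m_t\ge\eta\}}\to0.\tag{7}$$

Fix $R>1$ and put $\eta=1/(2R^2)$. With $\min\emptyset=\infty$, define
$$\tau:=\min\{t\le T:m_t<\eta\},\qquad \sigma:=\min\{t<T:L_t>2R\}.$$
Let $E$ be the event that $1/R\le Z_t\le R$ for all $t\le T$ with $t<\tau$.

*Step 1: the event $E$ is likely.* By Lemma 2(c) and Doob's inequality, $\mathbb P^*(\min_tZ_t<1/R)\le1/R$. Next,
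$$\mathbb E^*[Z_t/Z_{t-1}\mid\mathcal F_{t-1}^*]=1+(\theta_t-1)/N,$$
so $Z_t\exp(-N^{-1}\sum_{s\le t}\theta_s)$ is an $\mathcal F_t^*$-supermartingale started from one. By (7) and the ergodic theorem, $N^{-1}\sum_{t\le T,\,t<\tau}\theta_t\le\kappa\lambda+1$ with probability tending to one. Hence
$$\limsup_N\mathbb P^*(E^c)\le(1+e^{\kappa\lambda+1})/R .$$

*Step 2: the time $\tau$ is unlikely to be finite.* On $E\cap\{\tau<\infty\}$ we have $L_{\tau-1}=Z_{\tau-1}/m_\tau>2R$, so $\sigma<\tau$. It follows that on $E\cap\{\sigma<\infty\}$ we always have $\sigma<\tau$, and hence
$$m_{\sigma+1}=Z_\sigma/L_\sigma<1/2 .$$
But $\sigma$ is a $\mathcal G_t$-stopping time, because $L_t$ does not involve future data. Lemma 2(c) and Markov's inequality therefore give
$$\mathbb P^*(\sigma<\infty,\ m_{\sigma+1}<1/2)\le\tfrac12\,\mathbb P^*(\sigma<\infty).$$
Thus $\mathbb P^*(\sigma<\infty)\le2\mathbb P^*(E^c)$, and so $\mathbb P^*(\tau<\infty)\le3\mathbb P^*(E^c)$.

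Since $R$ is arbitrary, the indicator can be removed from (7). The ergodic theorem now gives (6). $\square$

### 4.3 Family weights

For the rest of Section 4, assume $\kappa<\infty$. We write $|\cdot|$ for the $\ell^1$ norm.

**Live particles.** Call a particle of generation $t$ *live* if the values $H_0,\dots,H_t$ along its line of descent satisfy
$$\Big|\sum_{i\le s}(H_i-\kappa)\Big|\le\delta N\qquad\text{for all }s\le t .$$
By Lemma 4 we can choose $\delta=\delta_N\to0$, with $\delta N\ge\kappa$, so that the immortal particle of generation $T$ is live with probability tending to one. Every live particle has $H\le3\delta N$.

**Types.** Fix an integer $d$ and finitely many generations $s_l=T-\lfloor u_lT\rfloor$, where $u_l\in(0,1]$. Give each particle of these generations an independent uniform colour in $\{1,\dots,d\}$, and add the colours to the filtrations. The $s_l$ cut $(-1,T]$ into intervals $(t_1,t_2]$, which we call *stages*.

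Within a stage, the *type* of a particle is the list of colours of its ancestors in the generations $s_l\le t_1$. Put $U=He_a$ for a live particle of type $a$, where $e_a$ is the corresponding unit vector, and $U=0$ for other particles. For $t_1\le t\le t_2$, define
$$z_t:=\frac{Z_{t-1}}N\sum_jU_t^j,\qquad p_t:=\frac{z_t}{Z_t},\qquad \hat p_t:=\frac{z_t}{|z_t|},$$
with $z_{-1}=1$. For $t_1<t\le t_2$, define
$$\gamma_t:=p_{t-1}-\mathbb E_t[U],\qquad q_t:=\mathbb E_t[HU].$$

Let $A_t^a$ be the event that the immortal particle of generation $t$ is live and has type $a$. By Lemma 2,
$$p_t^a=\mathbb P^*(A_t^a\mid\mathcal F_t),\quad \gamma_t^a=\mathbb P^*(A_{t-1}^a\setminus A_t^a\mid\mathcal F_{t-1}),\quad q_t^a=\mathbb E^*[\theta_t\mathbb I_{A_t^a}\mid\mathcal F_{t-1}].\tag{8}$$

**Lemma 5.** *In each stage, the following quantities tend to zero in $\mathbb P^*$-probability:*
$$\max_t(1-|p_t|),\qquad\sum_t|\gamma_t|,\qquad\max_t\Big|\frac1N\sum_{t_1<s\le t}(q_s-\kappa p_{s-1})\Big|.\tag{9}$$

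*Proof.* Let $B$ be the event that the immortal particle of generation $T$ is not live. By (8), $1-|p_t|\le\mathbb P^*(B\mid\mathcal F_t)$ and $\mathbb E^*\sum_t|\gamma_t|\le\mathbb P^*(B)$. With Doob's inequality, this deals with the first two quantities.

For the third, fix $a$ and put
$$S_t=\frac1N\sum_{t_1<s\le t}(\theta_s-\kappa)\mathbb I_{A_s^a},\qquad\beta_s=\mathbb E^*[S_s-S_{s-1}\mid\mathcal F_{s-1}]=\frac{q_s^a-\kappa p_{s-1}^a+\kappa\gamma_s^a}N .$$
By the definition of a live particle, $|S_t|\le2\delta$ and the total variation of $S$ is bounded by a constant. So for each $t$,
$$\mathbb E^*\Big(\sum_{s\le t}\beta_s\Big)^2=\mathbb E^*\sum_{s\le t}\beta_s\{(S_s-S_{s-1})+2(S_t-S_s)\}\le12\delta\,\mathbb E^*\sum_s|\beta_s|=O(\delta).$$
This gives the claim on any finite grid of times. It extends to all times, because the partial sums of $q_s^a/N$ are increasing and those of $\kappa p_{s-1}^a/N$ have increments in $[0,\kappa/N]$. $\square$

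For Theorem 3 we will also need a second immortal trajectory, as in the doubly conditional SMC of Andrieu et al. (2018). Let $\mathbb P^{(1)}=\mathbb P^*$. Under $\mathbb P^{(2)}$, a second trajectory $X'$ is drawn from $\pi$, independently given the data. In each generation the two immortal particles occupy a uniform pair of distinct indices, and the other $N-2$ particles are free. In this case $\mathcal F_t^*$ also includes $X'$ and its indices up to time $t$.

With $r$ immortal particles, let $e$ be the sum of the unit vectors of their types. For polynomials $P$ on the simplex, define
$$\mathcal WP(p):=(e-rp)\cdot\nabla P+\tfrac12(\operatorname{diag}p-pp^\top):\nabla^2P .$$
This is a Wright–Fisher generator with immigration. It does not raise degrees, so $e^{u\mathcal W}P$ is again a polynomial. Put
$$\psi_r(\omega):=(\kappa-1)\{i\omega(r-\tfrac12)-\tfrac12\omega^2\}.$$

**Lemma 6.** *Let $r\in\{1,2\}$. Suppose that under $\mathbb P^{(r)}$ the quantities (9) tend to zero in probability, and that all immortal particles are live with probability tending to one. If $(t_2-t_1)/N\to u$, then for every polynomial $P$ and every $\omega\in\mathbb R$,*
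$$\mathbb E^{(r)}\big[|z_{t_2}|^{i\omega}P(\hat p_{t_2})\,\big|\,\mathcal F_{t_1}^*\big]-e^{u\psi_r(\omega)}|z_{t_1}|^{i\omega}\big(e^{\kappa u\mathcal W}P\big)(\hat p_{t_1})\to0$$
*in probability. Functions of $z$ are taken to be zero at $z=0$.*

*Proof.* We use a perturbed test function argument (Kushner, 1984). Choose $\varepsilon=\varepsilon_N\ge\delta$ tending to zero so slowly that the quantities (9) are at most $\varepsilon$ with probability tending to one.

Let $\tau\in[t_1,t_2]$ be the last generation such that, for all $t\in(t_1,\tau]$, the immortal particles are live and
$$|p_{t-1}|\ge1-\varepsilon,\qquad\sum_{t_1<s\le t}|\gamma_s|\le\varepsilon,\qquad\Big|\sum_{t_1<s\le t}(q_s-\kappa p_{s-1})\Big|\le\varepsilon N .$$
Then $\{t\le\tau\}\in\mathcal F_{t-1}^*$ and $\mathbb P^{(r)}(\tau=t_2)\to1$. Below we take $t\le\tau$, and all implicit constants are deterministic.

*Step 1: increments.* Let $\Delta_t=(z_t-z_{t-1})/Z_{t-1}$. Its mean and covariance given $\mathcal F_{t-1}^*$ are
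$$b_t=\frac1N\Big(\sum_{j\text{ immortal}}U_t^j-rp_{t-1}\Big)-\Big(1-\frac rN\Big)\gamma_t,\qquad c_t=\frac{N-r}{N^2}\big(\operatorname{diag}q_t-\mathbb E_t[U]\mathbb E_t[U]^\top\big).$$
Put $\rho_t=|b_t|+(|q_t|+1)/N$. Then $\rho_t=O(\varepsilon)$ and $\sum_t\rho_t=O(1)$. Since $|U|\le3\delta N$, Rosenthal's inequality gives
$$\mathbb E^{(r)}[|\Delta_t|^3\mid\mathcal F_{t-1}^*]=O(\rho_t^{3/2}+\delta\rho_t)=O(\sqrt\varepsilon\rho_t).$$
By the definition of $\tau$, the predictable processes
$$B_t=\sum_{t_1<s\le t}\Big(b_s-\frac{\kappa e-r\hat p_{s-1}}N\Big),\qquad C_t=\sum_{t_1<s\le t}\Big(c_s-\frac{\kappa\operatorname{diag}\hat p_{s-1}-\hat p_{s-1}\hat p_{s-1}^\top}N\Big)$$
are both $O(\varepsilon)$.

*Step 2: Taylor expansion.* Call $F(a,z)$ *regular* if it is smooth for non-zero $z$ in the non-negative orthant and $F(a,cz)=c^{i\omega}F(a,z)$ for $c>0$. Then $F':=|z|\nabla_zF$ and $F'':=\frac12|z|^2\nabla_z^2F$ are regular too. Writing $F_t=F((t_2-t)/N,z_t)$, we have
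$$\mathbb E^{(r)}[F_t-F_{t-1}\mid\mathcal F_{t-1}^*]=-\frac{(\partial_aF)_{t-1}}N+F_{t-1}'\cdot b_t+F_{t-1}'':c_t+O(\sqrt\varepsilon\rho_t).\tag{10}$$
Here the remainder in $z$ is $O(|\Delta_t|^3)$. This holds by homogeneity if $|\Delta_t|\le1/4$, and by boundedness of $F$ otherwise. We have also used $Z_{t-1}=|z_{t-1}|(1+O(\varepsilon))$. In particular, (10) is $O(\rho_t)$ for every regular $F$.

*Step 3: the test function.* Take
$$f(a,z)=e^{a\psi_r(\omega)}|z|^{i\omega}(e^{\kappa a\mathcal W}P)(p),\qquad p=z/|z| .$$
We claim that
$$\partial_af=f'\cdot(\kappa e-rp)+f'':(\kappa\operatorname{diag}p-pp^\top).$$
To see this, write the right-hand side as
$$\kappa\big\{f'\cdot(e-rp)+f'':(\operatorname{diag}p-pp^\top)\big\}+(\kappa-1)\big\{rf'\cdot p+f'':pp^\top\big\}.$$
The first bracket differentiates only in directions that preserve $|z|$, and acts as $\mathcal W$. The second differentiates only radially, and multiplies $f$ by $i\omega r+i\omega(i\omega-1)/2$. This proves the claim.

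So for $F=f$, the right-hand side of (10) is
$$f_{t-1}'\cdot(B_t-B_{t-1})+f_{t-1}'':(C_t-C_{t-1})+O(\sqrt\varepsilon\rho_t).$$
Summation by parts gives
$$\sum_{t_1<t\le\tau}f_{t-1}'\cdot(B_t-B_{t-1})=f_\tau'\cdot B_\tau-\sum_{t_1<t\le\tau}B_t\cdot(f_t'-f_{t-1}').$$
Since $B$ is predictable and $f'$ is regular, the expectation of this given $\mathcal F_{t_1}^*$ is $O(\varepsilon)$. The term in $C$ is treated in the same way. Hence $\mathbb E^{(r)}[f_\tau\mid\mathcal F_{t_1}^*]=f_{t_1}+O(\sqrt\varepsilon)$. Finally, $f$ is bounded and $\mathbb P^{(r)}(\tau=t_2)\to1$. $\square$

### 4.4 The Kingman limit

*Proof of Theorem 1.* (a) By Lemma 5, Lemma 6 applies with $r=1$. Since $w_T^j\propto H_T^j$, the conditional probability that the $n$ sampled particles have given types is a monomial in $\hat p_T$, up to $o(1)$. Also $|z_T|/L_T\to1$.

In a colouring generation $t$, each live particle carries a fraction at most $3\delta Z_{t-1}/Z_t$ of $Z_t$. This bound has mean $3\delta$ by Lemma 2(c). By Chebyshev's inequality, colouring therefore splits each coordinate of $\hat p_t$ into $d$ asymptotically equal parts. The new colour of the immortal particle is uniform and independent of the past.

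Apply Lemma 6 to the stages from last to first, with these splittings in between. For every list $\mathbf a$ of $n+1$ types, we obtain
$$\mathbb E^*\big[L_T^{i\omega}\,\mathbb I_{\{\text{the sample has types }\mathbf a\}}\,\big|\,X,Y\big]\to e^{\lambda\psi_1(\omega)}\,\Phi(\mathbf a)\tag{11}$$
in probability. The function $\Phi$ depends only on $n$, $d$ and the numbers $\kappa\lambda u_l$.

To identify $\Phi$, apply (11) to a model in which $g(x,y)$ does not depend on $x$, with $\lambda$ replaced by $\kappa\lambda$. That model has coalescence rate one and $L_T=1$. By Lemma 2(a), its sample consists of $n+1$ independent uniform draws from a neutral Wright–Fisher population. Their genealogy converges to Kingman's coalescent (Kingman, 1982). So $\Phi$ is the law obtained by colouring the blocks of the partitions $\Pi(\kappa\lambda u_l)$ independently.

In each colouring generation, the distinct ancestors of the sample have distinct colours with probability at least $1-(n+1)^2/d$. Letting $d\to\infty$ in (11) therefore replaces colours by partitions. Since $e^{\lambda\psi_1}$ is the characteristic function of $\mathcal N(v/2,v)$, this proves (a).

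(b) Average (a) over all the conditioning variables except $Y_{0:T}$, and drop the immortal particle from the sample. Given the data, $d\mathbb P=L_T^{-1}d\mathbb P^*$ on $\mathcal G_T$. The density $L_T^{-1}$ has conditional mean one, and its limit $e^{-G}$ also has mean one. So along any subsequence on which the conditional laws converge almost surely, the densities are uniformly integrable. Weighting the limit by $e^{-G}$ changes the mean of $G$ to $-v/2$ and leaves the independent coalescent unchanged. $\square$

**Sanity check:** If the hidden states are independent, then $\Theta_n=\Theta_0$ and $\kappa=\mathbb E[\mu(g^2)/\mu(g)^2]$, where $g=g(\cdot,Y_0)$. This matches the rate $\sum_j(w_t^j)^2$ used by Brown (2020). In general that rate corresponds to $\mathbb E[\Theta_0]$, which is only a lower bound for $\kappa$.

## 5 Infinite coalescence rate

*Proof of Theorem 2.* Put $\kappa_\ell=\mathbb E[\Theta\wedge\ell]$, so that $\kappa_\ell\to\infty$. By (5) and the ergodic theorem, the average of $\theta_t\wedge\ell$ over the last $\lfloor uT\rfloor$ generations tends to $\kappa_\ell$ in $L^1(\mathbb P^*)$.

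*The genealogy.* Let $s=T-\lfloor uT\rfloor$. Attach to each particle from generation $s$ onwards the unit vector in $\mathbb R^N$ that indicates its ancestor in generation $s$. Write $e_t^j$ for these vectors, and $e$ for that of the immortal line.

In this proof let $p_t=\mathbb E^*[e\mid\mathcal F_t]$. This is a martingale, so $J_t:=1-\|p_t\|_2^2$ is a supermartingale with values in $[0,1]$. By Lemma 2(a), $\mathbb E^*[J_T]$ is the probability that a sampled particle and the immortal particle have different ancestors in generation $s$. We must show that it tends to zero.

For $s<t\le T$, put
$$\zeta_t=\sum_j(e_t^j-p_{t-1})(H_t^j\wedge\ell),\qquad r_t=\mathbb E^*\big[\|e-p_{t-1}\|_2^2\,(\theta_t\wedge\ell)\,\big|\,\mathcal F_{t-1}\big].$$
Condition on $\mathcal F_{t-1}$. The free particles are independent of $e$, and $\zeta_t$ is $\mathcal F_t$-measurable, so $(p_t-p_{t-1})\cdot\zeta_t$ has mean $r_t$. By Lemma 2(b) and $(H\wedge\ell)^2\le H(H\wedge\ell)$, the trace of the covariance of $\zeta_t$ is at most $2\ell^2+Nr_t$. The Cauchy–Schwarz inequality gives
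$$\mathbb E^*\big[\|p_t-p_{t-1}\|_2^2\,\big|\,\mathcal F_{t-1}\big]\ge\frac{r_t^2}{2\ell^2+Nr_t}\ge\frac{r_t}N-\frac{2\ell^2}{N^2}.$$
The expectations of the left-hand sides sum to at most one. Also $\|e-p_t\|_2\ge1-\max_ap_t^a\ge J_t/2$. Therefore
$$\limsup_N\mathbb E^*\big[\min_tJ_t^2\big]\le\frac4{u\lambda\kappa_\ell}.$$
Letting $\ell\to\infty$ shows that $\min_tJ_t\to0$ in probability. Stopping when $J_t$ first falls below $\eta$ gives $\mathbb E^*[J_T]\le\eta+\mathbb P^*(\min_tJ_t\ge\eta)$. Hence $\mathbb E^*[J_T]\to0$.

*The likelihood.* Put
$$M=\frac1N\sum_{t=0}^T\sum_j\big(H_t^j\wedge\ell-\mathbb E_t[H\wedge\ell]\big),\qquad W=\frac1N\sum_{t=0}^T\mathbb E_t[(H\wedge\ell)^2],$$
and let $B=\{M>\lambda\kappa_\ell/2,\ W\le\kappa_\ell^{3/2}\}$.

Under $\mathbb P$, $M$ is the final value of a martingale with predictable quadratic variation at most $W$. Stopping and Chebyshev's inequality give $\mathbb P(B)\le4\lambda^{-2}\kappa_\ell^{-1/2}$.

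Under $\mathbb P^*$, the immortal terms contribute at least $\lambda(\kappa_\ell-1)+o(1)$ to $M$, in probability. The sum of the free terms has second moment at most $\mathbb E^*[W]\le\lambda\kappa_\ell+o(1)$. So $\limsup_N\mathbb P^*(B^c)\to0$ as $\ell\to\infty$.

Finally, $\mathbb P(L_T>\eta)\le\mathbb P(B)+\mathbb P^*(B^c)/\eta$ by Lemma 2(a). Let $N\to\infty$ and then $\ell\to\infty$. $\square$

## 6 Particle Gibbs

*Proof of Theorem 3.* Put $c=e^{-\kappa\lambda}$ and $\alpha_N=(1-1/N)^{T+1}$, so that $\alpha_N\to e^{-\lambda}$. Under $\mathbb P^*$, draw one particle according to $w_T$. Let $A$ be the event that its line of descent avoids the immortal line. By Theorems 1 and 2 with $u=1$, $\mathbb P^*(A)\to c$.

Apply (4) to two disjoint lines of descent. As laws of the data and the particle system with both lines marked,
$$\alpha_N\,d\mathbb P^{(2)}=L_T\,\mathbb I_A\,d\mathbb P^*.\tag{12}$$
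So the part of $Q_N(x,\cdot)$ that comes from $A$ has density
$$k_N(x,x')=\alpha_N\,\mathbb E^{(2)}[L_T^{-1}\mid X_{0:T}=x,\ X'=x',\ Y_{0:T}]$$
with respect to $\pi$. This is the representation of Andrieu et al. (2018).

We claim that $k_N(X_{0:T},X')\to c$ in $L^1(\mathbb P^{(2)})$. Its mean is $\mathbb P^*(A)$, which settles the case $\kappa=\infty$.

Suppose that $\kappa<\infty$. By Theorem 1(a), $L_T\mathbb I_A/\alpha_N$ converges in law under $\mathbb P^*$ to a variable with mean $e^ve^{-\kappa\lambda}e^\lambda=1$. These densities are therefore uniformly integrable. So events of vanishing $\mathbb P^*$-probability have vanishing $\mathbb P^{(2)}$-probability.

Under $\mathbb P^*$, the sampled particle is live with probability $\mathbb E^*|p_T|\to1$. Hence the hypotheses of Lemma 6 hold with $r=2$ and no colours. It follows that, given $(X,X',Y)$, $\log L_T$ converges in law to $\mathcal N(3v/2,v)$. By Fatou's lemma,
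$$k_N\ge e^{-\lambda}e^{-v}-o(1)=c-o(1)$$
in probability. Since the mean of $k_N$ tends to $c$, the claim follows.

Put $\epsilon(x)=\int|k_N(x,x')-c|\,\pi(dx')$, so that $\mathbb E[\epsilon(X_{0:T})]\to0$.

For the upper bound, start two particle Gibbs chains from independent draws from $\pi$ and couple them maximally at each step. From $(x,\tilde x)$ they meet with probability at least $c-\epsilon(x)-\epsilon(\tilde x)$. Each chain is stationary, so they have failed to meet after $k$ steps with probability at most $(1-c)^k+o(1)$.

For the lower bound, a step from $x$ leaves the time-zero state unchanged with probability at least $1-c-\epsilon(x)$. By stationarity, that state is unchanged after $k$ steps with probability at least $(1-c)^k-o(1)$. The time-zero marginal of $\pi$ is dominated by $\mu$, so it gives that state no mass. $\square$

## 7 Examples

In the models below, all noise sequences are i.i.d. and mutually independent, and $|\rho|<1$. Each model satisfies the Standing Assumption.

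**Proposition 1.**

*(a) If the signal is irreducible and aperiodic on $m$ states and $0<g<\infty$, then $\kappa\le m$.*

*(b) Let $X_t=FX_{t-1}+W_t$ and $Y_t=BX_t+V_t$, where $F$ has spectral radius less than one and the noises are non-singular Gaussian vectors. Then*
$$\kappa=\frac{\det\operatorname{Cov}(X_0\mid Y_{<0})}{\det\operatorname{Cov}(X_0\mid Y_{-\infty:\infty})}<\infty .$$

*(c) Let $X_t=\rho X_{t-1}+\sigma W_t$ and $Y_t=e^{X_t/2}V_t$, with $\sigma>0$ and standard normal noises. Then $\kappa<\infty$.*

*(d) Let $X_t=\rho X_{t-1}+W_t$ and $Y_t=X_t+V_t$, where $V_t$ is centred and non-degenerate Gaussian and $W_t$ has a Laplace or Student distribution. Then $\kappa=\infty$.*

*Proof.* Let $\eta$ and $f$ be the densities of $X_0$ given $Y_{<0}$ and given $Y_{\le n}$. Then $\Theta_n=f(X_0)/\eta(X_0)$.

(a) Here $f\le1$ and $\mathbb E[1/\eta(X_0)]\le m$.

(b) Let $P$ and $S$ be the covariances of $\eta$ and $f$. Diagonalising them simultaneously reduces the calculation to dimension one. Centre $\eta$, so that the mean of $f$ is $\mathcal N(0,P-S)$. With $\phi_s$ the centred normal density of variance $s$,
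$$\mathbb E[\Theta_n]=\mathbb E\int\frac{f^2}\eta=\frac1{2\sqrt{\pi S}}\int\frac{\phi_{P-S/2}(x)}{\phi_P(x)}\,dx=\frac PS .$$
Now let $n\to\infty$. The limit of $S$ is non-singular, since it dominates $\operatorname{Cov}(X_0\mid X_{-1},X_1,Y_0)$.

(c) Put $a=(\log\eta)'$. Since $\eta$ is a mixture of normal densities with variance $\sigma^2$, we have $a'\ge-1/\sigma^2$.

The function $g(\cdot,y)$ is log-concave, and marginals of log-concave functions are log-concave by Prékopa's theorem. So $\eta/\mu$ is log-concave when the past is finite. Martingale convergence extends this to the infinite past. Hence $a'\le-1/\operatorname{Var}(X_0)$, and $\int dx/(1+a(x)^2)$ is bounded by a deterministic constant.

Now $f\propto\eta\cdot g(\cdot,Y_0)\cdot\beta$, where $\beta(x)=p(Y_{1:n}\mid X_0=x)$ satisfies $(\log\beta)''\ge-\rho^2/\sigma^2$. Condition on $Y_{<0}$ and on $X_0=x$. Then
$$s:=(\log f)'(x)=a(x)+\zeta,\qquad\zeta=\frac{V_0^2-1}2+\frac\rho\sigma\,\mathbb E[W_1\mid X_0=x,Y_{1:n}].$$
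On $[x-1,x+1]$ we have $(\log f)''\ge-C$, where $C=1+2/\sigma^2+2V_0^2$. Integrate $f$ over the points at distance between $1/(2\sqrt C)$ and $1/\sqrt C$ from $x$, in the direction of $s$. The integral is at most one, so
$$f(x)\le4\sqrt C\,e^{-|s|/(2\sqrt C)}\le\frac{32\,C^{3/2}}{1+s^2}\le\frac{64\,C^{3/2}(1+\zeta^2)}{1+a(x)^2}.$$
By Jensen's inequality, each conditional moment of $\zeta$ is bounded uniformly in $x$, $n$ and the past. The same is true of $C$. Hence
$$\mathbb E[\Theta_n]=\mathbb E\int\mathbb E[f(x)\mid X_0=x,Y_{<0}]\,dx$$
is bounded in $n$.

(d) The log-density of $W_t$ is Lipschitz, with constant $c$ say. The same then holds for $\log\eta$, since $\eta$ is a mixture of translates of that density. With $\phi$ the density of $V_t$,
$$\frac{\int\phi(y-x)^2\eta(x)\,dx}{\int\phi(y-x)\eta(x)\,dx}\ge\frac{\int\phi(u)^2e^{-c|u|}\,du}{\int\phi(u)e^{c|u|}\,du}>0\qquad\text{for every }y .$$
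The integral of the left-hand side over $y\in\mathbb R$ is $\mathbb E[\Theta_0\mid Y_{<0}]$, which is therefore infinite. $\square$
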